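\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\gra}{\operatorname{gra}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\tos}{\rightrightarrows}

\title{\bf Inverse maximum theorems without compactness:\\ exact conditions and concave objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the argmax correspondences of continuous functions that are quasi-concave in the decision variable, assuming neither compact values nor upper semicontinuity. For an arbitrary parameter space and a separable topological vector space of decisions, they are the solution maps of countable systems of continuous affine inequalities. When both spaces are metrizable, they can be recognized by a pointwise separation test. For paracompact parameter spaces and finite-dimensional decisions, they are exactly the convex-valued correspondences with closed $G_\delta$ graph whose directions of escape to infinity are recession directions. We also show that the objective can be taken concave, for instance for metrizable parameter spaces and decisions in any normed space. These results strengthen inverse maximum theorems of Komiya and of Cotrina and Fierro. We apply them to generalized Nash games and to fixed points.
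\end{abstract}

\noindent\textbf{Keywords:} Inverse maximum theorem; Concavification; Recession cone; Continuous selection; Generalized Nash game.

\noindent\textbf{MSC (2020):} 46N10; 49J53; 54C65; 91A10

\section{Introduction}

The maximum theorem of Berge \cite{Be59} describes how the maximizers of a continuous function over a compact set depend on a parameter. Komiya \cite{Ko97} asked in 1997 which correspondences arise in this way. In Euclidean spaces, he proved that every upper semicontinuous correspondence with non-empty compact convex values is the argmax correspondence of a continuous function that is quasi-concave in the decision variable. Park and Komiya \cite{PK01} in 2001 and Aoyama \cite{Ao03} in 2003 obtained versions for metric linear spaces and convex metric spaces. In 2008, Yamauchi \cite{Ya08} treated paracompact parameter spaces and locally convex decision spaces, for graphs of type $G_\delta$; see also Li \emph{et al.} \cite{LLF22} and the survey \cite{Ko09}. All these theorems concern compact values.

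In 2022, Cotrina and Fierro \cite{CF22} advanced in two directions. For a continuous compact-valued constraint with normal graph, they showed that a continuous objective exists precisely when the graph of the correspondence is a closed $G_\delta$ set \cite[Theorem 2]{CF22}. That objective has no concavity property. For non-compact values, they obtained a quasi-concave objective when the graph is the intersection of a nested family $\{U_t\}_{t>0}$ of open sets with convex sections \cite[Theorem 7]{CF22}. Such a family essentially consists of the level sets of the function sought. Thus the problem remains of deciding, from the correspondence itself, whether an objective exists. We know of no earlier solution for non-compact values.

We give such a solution here. Theorem \ref{main} covers every parameter space and every separable topological vector space, with a constraint that is assumed to have interior points if the dimension is infinite. In the metrizable case, Corollary \ref{test} replaces the nested family by one closed set for each point outside the graph, with no relation required between these sets. In finite dimensions, Theorem \ref{finite} identifies the one condition that has to be added to convex values and a closed $G_\delta$ graph. Examples show that separability, the interior points and the finite dimension cannot be omitted from the respective statements.

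We also strengthen the conclusion of the earlier theorems from quasi-concavity to concavity. It is classical that a quasi-concave function need not have the same level sets as any concave function \cite{dF49,Ka77}. Nevertheless, its maximizers can be reproduced for all parameters at once by a jointly continuous concave function. Theorem \ref{concave} proves this in normed spaces, separable or not, and Theorem \ref{compact} proves it for compact constraints in locally convex spaces.

The main borrowed tool is Michael's selection theorem \cite{Mi56}, which we apply to polar sets. The condition at infinity in Theorem \ref{finite} comes from the theory of cosmic convergence of Rockafellar and Wets \cite{RW98}.

Section \ref{prel} fixes the terminology, and Section \ref{res} contains the inverse theorems and the examples. Games are considered in Section \ref{games} and fixed points in Section \ref{fix}. Section \ref{concl} closes the paper.

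\section{Preliminaries}\label{prel}

All topological spaces are Hausdorff and all vector spaces are real. Throughout, $X$ is a topological space, $E$ is a topological vector space with dual $E^*$, $\nn=\{1,2,\dots\}$ and $t^+=\max\{t,0\}$. A \emph{zero set} is the set of zeros of a continuous real function, and a \emph{cozero set} is the complement of one. In a normal space, the zero sets are the closed $G_\delta$ sets.

A correspondence $T:X\tos Y$ has graph $\gra(T)=\{(x,y):y\in T(x)\}$. We call $T$
\begin{itemize}
\item \emph{closed} if its graph is closed in $X\times Y$;
\item \emph{lower semicontinuous} if $\{x:T(x)\cap G\ne\emptyset\}$ is open for every open $G$;
\item \emph{upper semicontinuous} if $\{x:T(x)\subseteq G\}$ is open for every open $G$;
\item \emph{continuous} if it has the last two properties.
\end{itemize}
Inclusions and intersections of correspondences are understood pointwise, and a set is identified with the corresponding constant correspondence. For a function of $(x,y)\in X\times E$, continuity means joint continuity, while the words affine, convex, concave, quasi-convex and quasi-concave \emph{refer to the variable $y$ only}.

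We call $N:X\tos E$ \emph{solid} if it has convex values and there is a continuous $s:X\to E$ whose graph lies in the interior of $\gra(N)$. Such an $s$ is a \emph{center} of $N$. A constraint $K:X\tos E$ is \emph{admissible} if it is closed and lower semicontinuous, has non-empty convex values and, in case $\dim E=\infty$, is solid. For instance, $E$ itself is admissible, and so is any closed convex subset with non-empty interior. In finite dimensions, every continuous correspondence with non-empty closed convex values is admissible.

If $g_1,g_2,\dots$ are non-negative continuous functions, then
\begin{equation}\label{sup}
f=\sup_{j\in\nn}\min\{2^{-j},g_j\}
\end{equation}
is continuous, takes values in $[0,1]$, and vanishes exactly at the common zeros of the $g_j$. It is quasi-convex if every $g_j$ is.

We use Michael's theorem in the following form; see \cite{Mi56} and \cite[Theorem 17.66]{AB06}.

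\begin{theorem}[Michael]\label{michael}
Let $T$ be a lower semicontinuous correspondence from a paracompact space to a Fr\'echet space, with non-empty closed convex values. Then a continuous selection of $T$ passes through each point of $\gra(T)$.
\end{theorem}

Suppose that both spaces are also separable and metrizable, and let $d$ be a metric on the range. For each $k$, the sets $\{(z,u):d(\sigma(z),u)<1/k\}$, with $\sigma$ a continuous selection, form an open cover of $\gra(T)$, which has a countable subcover. Hence there are continuous selections $\sigma_1,\sigma_2,\dots$ whose values at each $z$ are dense in $T(z)$; compare \cite[Lemma 5.2]{Mi56}.

\section{Main results}\label{res}

Let $K,M:X\tos Y$. \emph{We always assume that $\emptyset\ne M(x)\subseteq K(x)$ for every $x$.} A function $\theta:\gra(K)\to\rr$ has value function $m_\theta(x)=\sup_{z\in K(x)}\theta(x,z)$. We say that $\theta$ \emph{generates $M$ on $K$} if $\theta$ is continuous and
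\[
M(x)=\{y\in K(x):\theta(x,y)=m_\theta(x)\}\quad\text{for all }x\in X.
\]
Let $\theta$ be continuous. If $K$ is lower semicontinuous, then so is $m_\theta$. If $K$ is continuous with compact values, then $m_\theta$ is continuous, by Berge's theorem \cite[Theorem 17.31]{AB06}.

We begin with an elementary normalization. It contains \cite[Theorem 2]{CF22} and needs no normality of $\gra(K)$.

\begin{proposition}\label{zero}
If $\gra(M)$ is a zero set of $\gra(K)$, then some $\theta:\gra(K)\to[0,1]$ generates $M$ on $K$. Conversely, let $\theta$ generate $M$ on $K$. Assume that $m_\theta$ is continuous, or that $K$ is lower semicontinuous and $X$ is perfectly normal. Then $\gra(M)=f^{-1}(0)$ for a continuous $f:\gra(K)\to[0,1]$, which can be taken quasi-convex if $\theta$ is quasi-concave.
\end{proposition}

\begin{proof}
If $\gra(M)=f^{-1}(0)$, take $\theta=1-\min\{1,|f|\}$. For the converse, enumerate the rationals as $(q_j)$. Under either assumption there are continuous $\varphi_j:X\to[0,1]$ with $\{\varphi_j>0\}=\{m_\theta>q_j\}$. The function $g_j(x,y)=\varphi_j(x)(q_j-\theta(x,y))^+$ is positive exactly when $\theta(x,y)<q_j<m_\theta(x)$. Now use \eqref{sup}.
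\end{proof}

For a quasi-concave objective, it is not enough to add that $M$ has convex values; see Example \ref{escape}. Our main theorem gives the exact condition.

\begin{theorem}\label{main}
Let $X$ be any topological space, $E$ a separable topological vector space, and $K:X\tos E$ an admissible constraint. The following conditions on $M$ are equivalent:
\begin{itemize}
\item[(a)] a quasi-concave function generates $M$ on $K$;
\item[(b)] $M$ is the intersection of countably many solid correspondences whose graphs are zero sets of $X\times E$;
\item[(c)] there are continuous affine functions $a_j:X\times E\to\rr$, $j\in\nn$, such that
\[
M(x)=\{y\in E: a_j(x,y)\le0\text{ for all }j\}\quad\text{for all }x\in X;
\]
\item[(d)] a quasi-concave $\theta:X\times E\to[0,1]$ with $m_\theta\equiv1$ generates $M$ on $E$.
\end{itemize}
If $E$ is normed, and $X$ is paracompact or $\dim E<\infty$, they are also equivalent to:
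\begin{itemize}
\item[(e)] $M$ is generated on $E$ by a concave $\theta$ such that $m_\theta\equiv0$ and each $\theta(x,\cdot)$ is $1$-Lipschitz and of class $C^\infty$.
\end{itemize}
\end{theorem}

The proof uses three lemmas. The first one takes care of the constraint.

\begin{lemma}\label{gauge}
Let $K:X\tos E$ be admissible.
\begin{itemize}
\item[(i)] If $K$ is solid with center $s$, then $\gamma(x,y)=\inf\{t>0:s(x)+(y-s(x))/t\in K(x)\}$ is finite, continuous and convex, and $\gra(K)=\{\gamma\le1\}$.
\item[(ii)] There is a continuous $r:X\times E\to E$ such that each $r(x,\cdot)$ is a retraction onto $K(x)$. Every zero set of $\gra(K)$ is a zero set of $X\times E$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) After the change of variables $(x,y)\mapsto(x,y-s(x))$, we may assume $s=0$. Then $\gamma(x,\cdot)$ is the Minkowski functional of a closed convex neighborhood of $0$. It is finite and sublinear, and $\{\gamma\le t\}=\{(x,y):y/t\in K(x)\}$ for $t>0$. These sets are closed, so $\gamma$ is lower semicontinuous.

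Now let $\gamma(x_0,y_0)<t$ and $\varepsilon>0$. Choose a neighborhood $V$ of $x_0$ and a balanced open neighborhood $W$ of $0$ with $V\times W\subseteq\gra(K)$. Since $y_0\in tK(x_0)$ and $K$ is lower semicontinuous, we can shrink $V$ so that $tK(x)$ contains a point $z_x\in y_0+\varepsilon W$ for each $x\in V$. For $x\in V$ and $y\in y_0+\varepsilon W$,
\[
\gamma(x,y)\le\gamma(x,z_x)+\gamma(x,y_0-z_x)+\gamma(x,y-y_0)\le t+2\varepsilon.
\]
Thus $\gamma$ is upper semicontinuous.

(ii) If $K$ is solid, put $r(x,y)=s(x)+(y-s(x))/\max\{1,\gamma(x,y)\}$; here $\gra(K)$ is a zero set by (i). If $\dim E<\infty$, let $r(x,y)$ be the point of $K(x)$ nearest to $y$ in a Euclidean norm. For a net $(x_\alpha,y_\alpha)\to(x,y)$, lower semicontinuity gives
\[
\limsup_\alpha|y_\alpha-r(x_\alpha,y_\alpha)|\le|y-r(x,y)|.
\]
So $r(x_\alpha,y_\alpha)$ is eventually bounded. Its cluster points lie in $K(x)$ because $K$ is closed, and hence equal $r(x,y)$. Thus $r$ is continuous, and $\gra(K)$ is the zero set of $|y-r(x,y)|$.

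In both cases, the zero set of a continuous $f:\gra(K)\to\rr$ is the intersection of $\gra(K)$ with the zero set of $f(x,r(x,y))$.
\end{proof}

For a subset $A$ of a finite-dimensional space $F$, let $A^\circ=\{p\in F^*:p\le1\text{ on }A\}$. The next lemma is a one-sided form of the known continuity of polarity; see \cite{WW67} and \cite[Chapter 11]{RW98}.

\begin{lemma}\label{polar}
Let $\dim F<\infty$, and let $N:X\tos F$ be closed, with convex values containing $0$. Then $x\mapsto N(x)^\circ$ is lower semicontinuous.
\end{lemma}

\begin{proof}
Otherwise there are $x\in X$, $p\in N(x)^\circ$, $\delta>0$ and a net $x_\alpha\to x$ such that $p$ is at Euclidean distance at least $2\delta$ from $N(x_\alpha)^\circ$. By separation, there are unit vectors $u_\alpha$ with
\[
q(u_\alpha)\le p(u_\alpha)-2\delta\quad\text{for all }q\in N(x_\alpha)^\circ.
\]
Taking $q=0$ gives $p(u_\alpha)\ge2\delta$. By the bipolar theorem, $u_\alpha/(p(u_\alpha)-\delta)\in N(x_\alpha)$. Along a subnet $u_\alpha\to u$, so $z=u/(p(u)-\delta)\in N(x)$. This is impossible, since $p(z)>1$.
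\end{proof}

The third lemma is the central step. No lower semicontinuity is assumed in it.

\begin{lemma}\label{half}
Let $E$ be separable, and let $N:X\tos E$ be a solid correspondence whose graph is a zero set. Then $\gra(N)=\bigcap_{j\in\nn}\{a_j\le0\}$ for some continuous affine functions $a_j:X\times E\to\rr$.
\end{lemma}

\begin{proof}
We may assume that $0$ is a center. Write $\gra(N)=h^{-1}(0)$ with $h$ continuous. Let $(e_k)$ be dense in $E$, and put $F_n=\operatorname{span}\{e_1,\dots,e_n\}$. Each $N(x)$ is a closed convex neighborhood of $0$, so
\[
\Phi(x)=\{p\in E^*:p\le1\text{ on }N(x)\}
\]
is non-empty, convex and weak$^*$ compact, by the Banach--Alaoglu theorem. The Hahn--Banach theorem, applied to the Minkowski functional of $N(x)$, gives
\begin{equation}\label{hb}
N(x)=\{y:p(y)\le1\text{ for all }p\in\Phi(x)\},\qquad
\{p|_{F_n}:p\in\Phi(x)\}=(N(x)\cap F_n)^\circ .
\end{equation}
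Neither theorem requires local convexity of $E$. The map $J:E^*\to\rr^\nn$, $Jp=(p(e_k))_k$, is linear, injective and weak$^*$ continuous. Hence it restricts to a homeomorphism of $\Phi(x)$ onto a compact convex set.

We next pass to a metrizable parameter space. With the compact-open topology, $C(F_n)$ is separable and metrizable, and evaluation is continuous on $C(F_n)\times F_n$. The map
\[
\pi:X\to\prod_{n}C(F_n),\qquad \pi(x)=\big(h(x,\cdot)|_{F_n}\big)_n,
\]
is continuous, and its image $Z$ is separable and metrizable. By density, $\pi(x)$ determines $h(x,\cdot)$, and hence $N(x)$ and $\Phi(x)$. We can therefore define correspondences on $Z$ by
\[
N_n(\pi(x))=N(x)\cap F_n,\qquad \Psi(\pi(x))=J\Phi(x).
\]
Each $N_n$ is closed, by continuity of evaluation. By \eqref{hb}, the projection of $\Psi(z)$ onto the first $n$ coordinates is the image of $N_n(z)^\circ$ under a fixed linear map. By Lemma \ref{polar}, this projection is lower semicontinuous in $z$. Since basic open subsets of $\rr^\nn$ involve finitely many coordinates, $\Psi$ is lower semicontinuous.

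Take continuous selections $\sigma_j$ of $\Psi$ whose values at each $z$ are dense in $\Psi(z)$, and define $p_j(x)\in\Phi(x)$ by $Jp_j(x)=\sigma_j(\pi(x))$. The $p_j(x)$ are weak$^*$ dense in $\Phi(x)$. By \eqref{hb}, the affine functions $a_j(x,y)=p_j(x)(y)-1$ satisfy $\gra(N)=\bigcap_j\{a_j\le0\}$.

It remains to prove that $a_j$ is continuous at an arbitrary point $(x_0,y_0)$. Choose a neighborhood $V$ of $x_0$ and a balanced neighborhood $W$ of $0$ with $V\times W\subseteq\gra(N)$. Then $|p_j(x)|\le1$ on $W$ for $x\in V$. Given $\varepsilon>0$, pick $e_k\in y_0+\varepsilon W$. For $x\in V$ and $y\in y_0+\varepsilon W$,
\[
|a_j(x,y)-a_j(x_0,y_0)|\le3\varepsilon+|p_j(x)(e_k)-p_j(x_0)(e_k)|.
\]
The last term tends to $0$ as $x\to x_0$, because $\sigma_j\circ\pi$ is continuous.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a)$\Rightarrow$(b). Let $\theta$ be as in (a), let $(e_k)$ be dense in $E$, and take $r$ from Lemma \ref{gauge}. If $\dim E<\infty$, put $s_i=r(\cdot,e_i)$. Otherwise let $s$ be a center of $K$, and let $(s_i)$ enumerate the maps $(1-t)s+t\,r(\cdot,e_k)$ with $k\in\nn$ and rational $t\in(0,1)$. In both cases, the $s_i$ are continuous selections of $K$ whose values at each $x$ are dense in $K(x)$. Hence $M$ is the intersection of the convex-valued correspondences
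\[
N_{i,n}(x)=\{y\in K(x):\theta(x,y)\ge\theta(x,s_i(x))-1/n\},\qquad i,n\in\nn.
\]
By Lemma \ref{gauge}(ii), $\gra(N_{i,n})$ is the zero set of a continuous $h_{i,n}:X\times E\to\rr$.

If $\dim E=\infty$, the graph of $s_i$ lies in the open set $\{\gamma<1\}\subseteq\gra(K)$, so $s_i$ is a center of $N_{i,n}$. If $\dim E<\infty$, let $\mathbb B$ be a closed unit ball. Then $N_{i,n}$ is the intersection of the correspondences $N_{i,n}+l^{-1}\mathbb B$, $l\in\nn$. Each of these is solid with center $s_i$, and its graph is the zero set of the continuous function $\min_{z\in l^{-1}\mathbb B}|h_{i,n}(x,y-z)|$.

(b)$\Rightarrow$(c) follows from Lemma \ref{half}. For (c)$\Rightarrow$(d), take $\theta=1-f$, where $f$ is given by \eqref{sup} with $g_j=a_j^+$. Since $M\subseteq K$, each of (d) and (e) implies (a) by restriction.

(c)$\Rightarrow$(e). Write $a_j(x,y)=p_j(x)(y)+b_j(x)$. Continuity of $a_j$ along $X\times\{0\}$ shows that $1+\|p_j(x)\|+|b_j(x)|$ is locally bounded in $x$. This function is continuous if $\dim E<\infty$, and a partition of unity gives a continuous majorant if $X$ is paracompact. Dividing $a_j$ by a continuous majorant, we may assume $\|p_j(x)\|\le1$ and $|b_j(x)|\le1$.

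Let $\psi\in C^\infty(\rr)$ vanish on $(-\infty,0]$, with $\psi''$ a probability density that is positive on $(0,1)$ and zero elsewhere. Then $\psi$ is convex, $1$-Lipschitz and positive on $(0,\infty)$. Put
\[
\theta(x,y)=-\sum_{j=1}^\infty2^{-j}\psi(a_j(x,y)).
\]
Since $0\le\psi(a_j(x,y))\le1+\|y\|$, the series converges locally uniformly. So $\theta$ is continuous, concave, non-positive and $1$-Lipschitz in $y$, and it vanishes exactly on $\gra(M)$. For $k\ge1$, the $k$-th Fr\'echet derivative in $y$ of the $j$-th term has norm at most $2^{-j}\sup|\psi^{(k)}|$. Hence $\theta(x,\cdot)$ is of class $C^\infty$.
\end{proof}

In metrizable spaces, condition (b) can be tested one point at a time.

\begin{corollary}\label{test}
In Theorem \ref{main}, let $X$ and $E$ be metrizable. Then (a)--(d) are equivalent to:
\begin{itemize}
\item[(f)] for each $(x_0,y_0)\in(X\times E)\setminus\gra(M)$, there is a closed convex-valued $N\supseteq M$ such that $y_0\notin N(x_0)$ and the interior of $\gra(N)$ meets $\{x_0\}\times E$.
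\end{itemize}
\end{corollary}

\begin{proof}
Clearly (b) implies (f). Assume (f), and let $\mathcal B$ be a countable base of non-empty open subsets of $E$. For $B\in\mathcal B$, let $H_B$ be the intersection of all closed convex-valued correspondences whose graphs contain $\gra(M)\cup(X\times B)$. Then $H_B$ is solid, and its graph is closed, hence a zero set.

Let $(x_0,y_0)$ and $N$ be as in (f). Choose an open $V\ni x_0$ and $B\in\mathcal B$ with $V\times B\subseteq\gra(N)$. The correspondence equal to $N$ on $V$ and to $E$ elsewhere is one of those defining $H_B$. Thus $y_0\notin H_B(x_0)$. It follows that $M=\bigcap_{B\in\mathcal B}H_B$, which is (b).
\end{proof}

For example, every closed solid $M$ satisfies (f), with $N=M$. In finite dimensions no auxiliary correspondence is needed. Consider the following \emph{horizon condition}:
\begin{itemize}
\item[(H)] whenever nets satisfy $x_\alpha\to x$, $y_\alpha\in M(x_\alpha)$, $0<t_\alpha\to0$ and $t_\alpha y_\alpha\to v$, we have $M(x)+v\subseteq M(x)$.
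\end{itemize}
In the language of \cite[Chapters 4 and 5]{RW98}, the horizon outer limit of $M$ at $x$ lies in the recession cone of $M(x)$.

\begin{theorem}\label{finite}
Let $X$ be paracompact, and let $K:X\tos\rr^n$ be closed and lower semicontinuous with convex values. Then (a)--(e) are equivalent to:
\begin{itemize}
\item[(g)] $M$ has convex values, $\gra(M)$ is a closed $G_\delta$ subset of $X\times\rr^n$, and (H) holds.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (c), with $a_j(x,y)=p_j(x)(y)+b_j(x)$. Only (H) needs proof. For nets as in (H), we have $p_j(x_\alpha)(t_\alpha y_\alpha)+t_\alpha b_j(x_\alpha)\le0$. Hence $p_j(x)(v)\le0$ for all $j$, and $M(x)+v\subseteq M(x)$.

Now assume (g). We first claim that for each $(x_0,y_0)\notin\gra(M)$, some continuous affine $a:X\times\rr^n\to\rr$ satisfies
\begin{equation}\label{sep}
a\le0\text{ on }\gra(M),\qquad a(x_0,y_0)>0.
\end{equation}
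Translation by a fixed vector preserves (g), so we may assume $0\in M(x_0)$. Let $G(x)=\{ty:0<t\le1,\ y\in M(x)\}$, and let $N(x)$ be its closure. Then $N(x)$ is convex and contains $M(x)\cup\{0\}$, and $N(x_0)=M(x_0)$.

To see that $N$ is closed, it suffices to show that the closure of $\gra(G)$ lies in $\gra(N)$. Let $(x_\alpha,t_\alpha y_\alpha)\to(x,v)$, with $y_\alpha\in M(x_\alpha)$ and $t_\alpha\in(0,1]$. Pass to a subnet with $t_\alpha\to t$. If $t>0$, then $v/t\in M(x)$, so $v\in G(x)$. If $t=0$, fix $y\in M(x)$. By (H), $y+kv\in M(x)$ for all $k\in\nn$, so $v=\lim_k(y+kv)/k\in N(x)$.

Choose $p_0\in N(x_0)^\circ$ with $p_0(y_0)>1$. By Lemma \ref{polar} and Theorem \ref{michael}, there is a continuous selection $p(x)\in N(x)^\circ$ with $p(x_0)=p_0$. Then $a(x,y)=p(x)(y)-1$ satisfies \eqref{sep}.

Next, write the complement of $\gra(M)$ as a countable union of closed sets $Z_k$, each contained in the product of $X$ with a compact ball. Fix $k$. For $x_0\in X$, the section of $Z_k$ at $x_0$ is compact. Hence a finite, possibly empty, sum $g$ of functions $a^+$ provided by the claim is positive on that section. The projection of $Z_k\cap\{g=0\}$ to $X$ is closed, by compactness of the ball, and it misses $x_0$. So $g>0$ on $Z_k\cap(V\times\rr^n)$ for an open $V\ni x_0$.

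Combine these functions by a locally finite partition of unity subordinate to the sets $V$. We obtain a continuous convex $g_k\ge0$ that vanishes on $\gra(M)$ and is positive on $Z_k$. With $f$ as in \eqref{sup}, the function $1-f$ satisfies (d).
\end{proof}

\begin{remark}
An upper semicontinuous $M:X\tos\rr^n$ with closed convex values satisfies (H). Indeed, $y_\alpha$ is eventually within distance $1$ of some $z_\alpha\in M(x)$, and $(1-t_\alpha)y+t_\alpha z_\alpha\to y+v$ for each $y\in M(x)$. Theorem \ref{finite} therefore contains Komiya's theorem, without compactness and with a concave objective.
\end{remark}

\begin{example}\label{escape}
Define $M:\rr\tos\rr$ by $M(0)=\{0\}$ and $M(x)=\{1/x\}$ for $x\ne0$. Its values are compact and convex, and its graph is a closed $G_\delta$ set. So some continuous function generates $M$ on $\rr$. No quasi-concave function does, because (H) fails at $0$.

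In contrast, define $M:\rr\tos\rr^2$ by $M(0)=\rr\times[-1,1]$ and $M(x)=\{y:y_2=xy_1\}$ for $x\ne0$. This correspondence is neither upper nor lower semicontinuous. Moreover, the convex hull of $\bigcup_{x\in V}M(x)$ is $\rr^2$ for every non-empty open $V$. Still, (g) holds, so a concave function generates $M$.
\end{example}

The next example shows that, in every infinite-dimensional normed space, (g) is insufficient and solidity cannot be dropped from the definition of an admissible constraint.

\begin{example}\label{infinite}
Let $E$ be such a space. Take unit vectors $u,e_1,e_2,\dots$ with $\|e_n-e_l\|\ge1/2$ for $n\ne l$. Let $X=I\cup\{\infty\}$ be the one-point compactification of the discrete set $I=\nn\times\{-1,1\}\times\nn$. For $i=(k,\sigma,n)$, put
\[
v_i=ku+\sigma k^2e_k+e_n,\qquad M(i)=[0,v_i],\qquad M(\infty)=\{0\}.
\]
Clearly $M$ is lower semicontinuous. It is also closed. Otherwise $t_lv_{i_l}\to v\ne0$ for some distinct indices $i_l=(k_l,\sigma,n_l)$ and $t_l\in[0,1]$. Passing to a subsequence, we may assume that $t_l$ converges and that $k_l$ is constant or tends to infinity. In the first case $\lim t_l>0$, so $e_{n_l}$ converges. In the second case $v_{i_l}/k_l^2-\sigma e_{k_l}\to0$, so $\sigma e_{k_l}\to v/\|v\|$. Both are impossible. Condition (H) holds because its vector $v$ is always $0$: at an isolated point by boundedness, and at $\infty$ because $t_\alpha y_\alpha\in M(x_\alpha)$ eventually.

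A constant function generates $M$ on the constraint $K=M$. Suppose that a quasi-concave $\theta$ generates $M$ on $E$, and let $c<\theta(\infty,0)$. There is $\varepsilon>0$ such that, for all but finitely many $i$, we have $\theta(i,y)>c$ whenever $\|y\|\le\varepsilon$. For these $i$, also $\theta(i,v_i)=\theta(i,0)>c$. With $t=\varepsilon/(1+\varepsilon)$,
\[
t(ku+\sigma k^2e_k)=tv_i+(1-t)(-\varepsilon e_n).
\]
Using quasi-concavity and letting $n\to\infty$, we get $\theta(\infty,t(ku+\sigma k^2e_k))\ge c$ for all $k$ and $\sigma$. Taking the midpoint over the two signs gives $\theta(\infty,tku)\ge c$. For $tk\ge1$, this yields $\theta(\infty,u)\ge c$. As $c$ was arbitrary, $u\in M(\infty)$, a contradiction.
\end{example}

Separability cannot be omitted from Theorem \ref{main} or Corollary \ref{test} either.

\begin{example}\label{nonsep}
Let $X=\nn\cup\{\infty\}$ be the one-point compactification of $\nn$, let $E=\ell^\infty$, and put
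\[
M(n)=\{y:y_1,\dots,y_n\le0\},\qquad M(\infty)=\{y:\limsup_ky_k\le0\}.
\]
This correspondence is closed, and it is solid with center $(-1,-1,\dots)$. So (b) and (f) hold. Suppose that a quasi-concave function generates $M$ on $E$, and take a quasi-convex $f$ as in Proposition \ref{zero}.

If $z_1=\dots=z_n=0$ and $0<t<1$, then $f(n,z/t)=0$, so $f(n,(1-t)y+z)\le f(n,y)$. Letting $t\to0$, and using also $-z$, we see that $f(n,\cdot)$ depends only on the first $n$ coordinates. Hence it is continuous on $\Delta=\{0,1\}^\nn$ with the product topology. Since $f(n,y)\to f(\infty,y)$, the set
\[
\Delta\cap M(\infty)=\bigcap_k\bigcup_{n\ge k}\{y\in\Delta:f(n,y)<1/k\}
\]
is a $G_\delta$ subset of $\Delta$. It is also countable and dense, which contradicts Baire's theorem.
\end{example}

The passage from quasi-concave to concave objectives, on the other hand, requires neither separability nor interior points. We need only the following property of the constraint:
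\begin{itemize}
\item[(S)] for each $x_0$, the values $s(x_0)$ of the continuous selections $s$ of $K$ defined near $x_0$ are dense in $K(x_0)$.
\end{itemize}
Property (S) implies lower semicontinuity, and it holds for every constant $K$. By Theorem \ref{michael}, it also holds if $X$ is paracompact, $E$ is a Banach space, and $K$ is lower semicontinuous with closed convex values.

\begin{theorem}\label{concave}
Let $X$ be paracompact, $E$ a normed space, and $K:X\tos E$ a convex-valued correspondence with property (S). Let a quasi-concave $\theta$ generate $M$ on $K$. If $X$ is perfectly normal or $m_\theta$ is continuous, then a concave $\vartheta$ with $m_\vartheta\equiv0$ generates $M$ on $K$.
\end{theorem}

\begin{proof}
Take a quasi-convex $f:\gra(K)\to[0,1]$ as in Proposition \ref{zero}. Fix $\varepsilon\in(0,1)$ and $x_0\in X$. By (S), there is a continuous selection $s$ near $x_0$ with $f(x_0,s(x_0))<\varepsilon$. Choose an open $V\ni x_0$ and $\rho>0$ such that $s$ is defined and bounded on $V$, and $f(x,y)<\varepsilon$ whenever $x\in V$, $y\in K(x)$ and $\|y-s(x)\|\le\rho$. For $x\in V$ and $y\in K(x)$, define
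\[
\Gamma(x,y)=\int_1^\infty\left[f\Big(x,\,s(x)+\frac{y-s(x)}{t}\Big)-\varepsilon\right]^+dt .
\]
The integrand is continuous in $(x,y,t)$, is at most $1$, and vanishes for $t\ge\|y-s(x)\|/\rho$. Hence $\Gamma$ is continuous and $\Gamma(x,y)\le\|y-s(x)\|/\rho$. If $f(x,y)\le\varepsilon$, the integrand vanishes identically, by quasi-convexity. If $f(x,y)>\varepsilon$, it is positive near $t=1$. Thus $\Gamma(x,y)=0$ exactly when $f(x,y)\le\varepsilon$.

To prove that $\Gamma$ is convex, fix $x\in V$. For $c\in[\varepsilon,1]$, the set $D_c=\{z\in K(x):f(x,z)\le c\}-s(x)$ is convex and contains $0$. Its Minkowski functional $\mu_c:E\to[0,\infty]$ is therefore convex. The set $\{t\ge1:(y-s(x))/t\notin D_c\}$ has length $[\mu_c(y-s(x))-1]^+$. By Fubini's theorem,
\[
\Gamma(x,y)=\int_\varepsilon^1\big[\mu_c(y-s(x))-1\big]^+\,dc,
\]
and the right-hand side is convex in $y$.

Multiply $\Gamma$ by a positive constant so that $\Gamma(x,y)\le1+\|y\|$. Combine these functions, as $x_0$ varies, by a locally finite partition of unity with supports in the sets $V$. We obtain a continuous convex $g_\varepsilon$ on $\gra(K)$ with $0\le g_\varepsilon(x,y)\le1+\|y\|$ and zero set $\{f\le\varepsilon\}$. The series $\vartheta=-\sum_{n\ge2}2^{-n}g_{1/n}$ converges locally uniformly and has the required properties.
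\end{proof}

The function constructed in \cite[Theorem 7]{CF22} has value function $1$. So, for $X$, $E$ and $K$ as above, the hypotheses of that theorem already yield a concave objective. We also obtain a characterization in all normed spaces. By Example \ref{nonsep}, lower semicontinuity cannot be removed from it.

\begin{corollary}\label{normed}
Let $X$ be metrizable and $E$ normed. The following are equivalent:
\begin{itemize}
\item[(i)] a quasi-concave function generates $M$ on $E$;
\item[(ii)] a concave function generates $M$ on $E$;
\item[(iii)] $M$ is a countable intersection of solid, closed and lower semicontinuous correspondences.
\end{itemize}
\end{corollary}

\begin{proof}
By Theorem \ref{concave}, (i) and (ii) are equivalent, and they give a concave generating function $\vartheta$ with $m_\vartheta\equiv0$. The correspondence $O_n(x)=\{y:\vartheta(x,y)>-1/n\}$ has open graph and non-empty convex values. So it is lower semicontinuous, and a partition of unity gives a continuous selection of it. By concavity, the closure of $O_n(x)$ is $N_n(x)=\{y:\vartheta(x,y)\ge-1/n\}$. The correspondences $N_n$ satisfy (iii).

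Conversely, assume (iii), and let $\gamma_j$ be the functions given by Lemma \ref{gauge}(i). Apply \eqref{sup} to $g_j=(\gamma_j-1)^+$. Then $-f$ is as in (i).
\end{proof}

\begin{example}
The norm cannot be replaced by a metrizable locally convex topology. Let $X$ be a point, $E=\rr^\nn$ and $M=\{0\}$, so that (c) holds. A continuous concave function on $E$ is bounded below on a neighborhood of $0$, and that neighborhood contains a line through $0$. The function is constant on this line, so it does not generate $M$.
\end{example}

This obstruction disappears under compact constraints. The following theorem adds concavity to \cite[Theorem 2]{CF22}. For constant $K$, it strengthens \cite[Proposition 10]{CF22}, which rests on \cite{Ya08}, and removes its paracompactness assumption.

\begin{theorem}\label{compact}
Let $E$ be locally convex, let $K:X\tos E$ be continuous with compact convex values, and let $M$ have convex values. Assume that $E$ is metrizable, or $X$ is paracompact, or $K$ is constant. The following are equivalent:
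\begin{itemize}
\item[(i)] some function generates $M$ on $K$;
\item[(ii)] $\gra(M)$ is a zero set of $\gra(K)$;
\item[(iii)] a concave $\theta:\gra(K)\to[0,1]$ generates $M$ on $K$.
\end{itemize}
\end{theorem}

\begin{proof}
By Berge's theorem and Proposition \ref{zero}, only (ii)$\Rightarrow$(iii) needs proof. Let $\gra(M)=f^{-1}(0)$ with $f\ge0$ continuous. For a continuous seminorm $\rho$, the set $P_\rho=\{p\in E^*:|p|\le\rho\}$ is weak$^*$ compact, and the pairing is continuous on $P_\rho\times E$. Consider the usual Lipschitz regularization of the convex envelope of $f$:
\[
h_\rho(x,y)=\max_{p\in P_\rho}\ \min_{z\in K(x)}\big[f(x,z)+p(y-z)\big].
\]
It is continuous, by two applications of Berge's theorem. It is convex and non-decreasing in $\rho$. The choices $p=0$ and $z=y$ show that $0\le h_\rho\le f$ on $\gra(K)$.

If $y\notin M(x)$, choose $p\in E^*$ with $p(y-z)>0$ for all $z\in M(x)$. On the compact set $\{z\in K(x):p(y-z)\le0\}$, the function $f(x,\cdot)$ has a positive lower bound. So for small $\lambda>0$, we have $f(x,z)+\lambda p(y-z)>0$ for all $z\in K(x)$. Hence $h_\rho(x,y)>0$ whenever $\rho\ge\lambda|p|$.

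It suffices to find continuous convex functions $g_n\ge0$ on $\gra(K)$ whose set of common zeros is $\gra(M)$, since we can then take
\[
\theta(x,y)=1-\sum_{n=1}^\infty2^{-n}\,\frac{g_n(x,y)}{1+\max_{z\in K(x)}g_n(x,z)}.
\]
If $E$ is metrizable, take $g_n=h_{\rho_n}$, where every continuous seminorm is dominated by some $\rho_n$.

Let $X$ be paracompact, and fix $n$ and $x_0$. By compactness and monotonicity in $\rho$, some $h_\rho(x_0,\cdot)$ is positive on $\{y\in K(x_0):f(x_0,y)\ge1/n\}$. The function
\[
x\mapsto\min_{y\in K(x)}\big[h_\rho(x,y)+(1/n-f(x,y))^+\big]
\]
is continuous and positive at $x_0$. So, for $x$ near $x_0$, we have $h_\rho(x,y)>0$ whenever $f(x,y)\ge1/n$. A partition of unity now gives a continuous convex $g_n\ge0$ that vanishes on $\gra(M)$ and is positive on $\{f\ge1/n\}$.

Finally, let $K\equiv Y$. The map $\pi(x)=f(x,\cdot)$ is continuous into the Banach space $C(Y)$. Apply the paracompact case to the metric space $\pi(X)$ and the function $(w,y)\mapsto w(y)$, and compose the resulting objective with $\pi$.
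\end{proof}

\begin{remark}
Condition (ii) does not follow from upper semicontinuity. Let $X=Y=[0,1]^A$ with $A$ uncountable, and let $M(x)=\{x\}$. No point of $Y$ is a $G_\delta$ set, so $\gra(M)$ is not one. Thus \cite[Proposition 11]{CF22}, which is deduced there from \cite[Theorem 3.5]{LLF22}, needs an additional hypothesis. We use neither statement.
\end{remark}

\section{Applications to generalized Nash games}\label{games}

Consider finitely many players. Player $i$ chooses $x_i$ in a non-empty convex subset $C_i$ of a Banach space $E_i$. Put $C=\prod_iC_i$ and $C_{-i}=\prod_{j\ne i}C_j$. In a \emph{generalized Nash game}, player $i$ maximizes a continuous payoff $\theta_i:\gra(K_i)\to\rr$ over a set $K_i(x_{-i})\subseteq C_i$. We assume that $K_i:C_{-i}\tos E_i$ is lower semicontinuous with non-empty closed convex values. In a \emph{classical} game, the payoffs are defined on $C$ and player $i$ maximizes over $C_i$.

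The argmax correspondence $M_i$ of player $i$ is the \emph{best reply}, and the equilibria are the points $x\in C$ with $x_i\in M_i(x_{-i})$ for all $i$. Games with the same best replies therefore have the same equilibria. Concavity of a payoff refers to the player's own strategy.

\subsection{An inverse theorem for best replies}

\begin{proposition}
Let each $E_i$ be finite-dimensional and each $K_i$ closed, and let $M_i\subseteq K_i$ have non-empty values. There are continuous quasi-concave payoffs with best replies $M_i$ if, and only if, each $M_i$ is closed, has convex values and satisfies (H). The payoffs can then be taken concave.
\end{proposition}

\begin{proof}
Apply Theorem \ref{finite} with $X=C_{-i}$. Closed subsets of the metrizable space $C_{-i}\times E_i$ are $G_\delta$ sets.
\end{proof}

\subsection{Equivalent concave games}

For compact strategy sets, the reduction of a generalized game to a classical one with continuous payoffs is studied in \cite[Theorem 16]{CF22}. Our results allow unbounded strategy sets and produce concave payoffs.

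\begin{theorem}
Consider a generalized Nash game with quasi-concave payoffs and non-empty best replies.
\begin{itemize}
\item[(i)] There are continuous concave payoffs with the same best replies under the same constraints.
\item[(ii)] If each $E_i$ is separable and each $K_i$ is admissible, there is a classical game with the same best replies whose payoffs are continuous on $C$, and are concave, $1$-Lipschitz and $C^\infty$ in the player's own strategy.
\end{itemize}
\end{theorem}

\begin{proof}
The space $C_{-i}$ is metrizable and $K_i$ has property (S), so (i) follows from Theorem \ref{concave}. For (ii), Theorem \ref{main}(e) gives a function with the stated properties that generates $M_i$ on $E_i$. Since $M_i(x_{-i})\subseteq C_i$, its restriction generates $M_i$ on $C_i$.
\end{proof}

\section{Application to fixed point theory}\label{fix}

The use of inverse maximum theorems to obtain fixed points goes back to Komiya \cite{Ko97}, and we follow the argument of \cite[Proposition 21]{CF22}. It rests on the following case of Fan's inequality \cite{Fa72}. If $C$ is non-empty, compact and convex, and $\theta:C\times C\to\rr$ is continuous and quasi-concave, then some $x\in C$ satisfies $\theta(x,z)\le\theta(x,x)$ for all $z\in C$.

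With a concave objective, the argument also applies to correspondences whose values leave $C$. Let $I_C(x)$ be the closure of $\{x+\lambda(z-x):z\in C,\ \lambda\ge1\}$.

\begin{proposition}
Let $C$ be a non-empty compact convex subset of a separable normed space $E$. Let $M:C\tos E$ satisfy (f); if $\dim E<\infty$, this means that $M$ is closed, has convex values and satisfies (H). If $M(x)\cap I_C(x)\ne\emptyset$ for all $x\in C$, then $M$ has a fixed point.
\end{proposition}

\begin{proof}
By Corollary \ref{test} and Theorem \ref{main}, a concave $\theta$ generates $M$ on $E$. Let $x$ be given by Fan's inequality. If $y=x+\lambda(z-x)$ with $z\in C$ and $\lambda\ge1$, concavity gives
\[
\theta(x,y)-\theta(x,x)\le\lambda\big(\theta(x,z)-\theta(x,x)\big)\le0.
\]
By continuity, $\theta(x,y)\le\theta(x,x)$ for all $y\in I_C(x)$. This set contains a maximizer of $\theta(x,\cdot)$, so $x\in M(x)$.
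\end{proof}

For upper semicontinuous correspondences with closed convex values, this is a case of Fan's theorem on inward maps \cite{Fa69}. Condition (H) cannot be dropped: on $C=[-1,1]$, the closed correspondence given by $M(0)=\{1\}$ and $M(x)=\{-1/x\}$ for $x\ne0$ meets every $I_C(x)$ and has no fixed point.

\section{Conclusions}\label{concl}

We have obtained necessary and sufficient conditions for the quasi-concave inverse maximum problem without compactness. They cover admissible constraints in separable topological vector spaces, and the unconstrained problem over metrizable parameter spaces in all normed spaces. In finite dimensions, the only obstruction beyond convex values and a closed $G_\delta$ graph is escape to infinity in a direction that is not a recession direction. In normed spaces, and under compact constraints in locally convex spaces, the objective can be made concave under the stated assumptions. For non-compact constraints without interior points in infinite dimensions, we have the concavity theorem but no characterization, and Example \ref{infinite} shows that conditions (b)--(d) are no longer necessary there.

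\begin{thebibliography}{99}

\bibitem{AB06} C.~D. Aliprantis and K.~C. Border. \emph{Infinite Dimensional Analysis}. Third edition, Springer, 2006.

\bibitem{Ao03} K. Aoyama. Inverse of the Berge maximum theorem in convex metric spaces. \emph{Sci. Math. Jpn.}, 58:541--546, 2003.

\bibitem{Be59} C. Berge. \emph{Espaces topologiques, fonctions multivoques}. Dunod, 1959.

\bibitem{CF22} J. Cotrina and R. Fierro. Inverse maximum theorems and some consequences. arXiv:2201.13136, 2022.

\bibitem{dF49} B. de Finetti. Sulle stratificazioni convesse. \emph{Ann. Mat. Pura Appl.}, 30:173--183, 1949.

\bibitem{Fa69} K. Fan. Extensions of two fixed point theorems of F.~E. Browder. \emph{Math. Z.}, 112:234--240, 1969.

\bibitem{Fa72} K. Fan. A minimax inequality and applications. In \emph{Inequalities III}, pages 103--113. Academic Press, 1972.

\bibitem{Ka77} Y. Kannai. Concavifiability and constructions of concave utility functions. \emph{J. Math. Econom.}, 4:1--56, 1977.

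\bibitem{Ko97} H. Komiya. Inverse of the Berge maximum theorem. \emph{Econom. Theory}, 9:371--375, 1997.

\bibitem{Ko09} H. Komiya. On inverse of the Berge maximum theorem (in Japanese). \emph{RIMS K\^oky\^uroku}, 1643:38--42, 2009.

\bibitem{LLF22} W. Li, D. Li and Y. Feng. Inverse of Berge's maximum theorem in locally convex topological vector spaces and its applications. 2022. Cited as quoted in \cite{CF22}.

\bibitem{Mi56} E. Michael. Continuous selections I. \emph{Ann. of Math.}, 63:361--382, 1956.

\bibitem{PK01} S. Park and H. Komiya. Another inverse of the Berge maximum theorem. \emph{J. Nonlinear Convex Anal.}, 2, 2001.

\bibitem{RW98} R.~T. Rockafellar and R.~J-B Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem{WW67} D.~W. Walkup and R.~J-B Wets. Continuity of some convex-cone-valued mappings. \emph{Proc. Amer. Math. Soc.}, 18:229--235, 1967.

\bibitem{Ya08} T. Yamauchi. An inverse of the Berge maximum theorem for infinite dimensional spaces. \emph{J. Nonlinear Convex Anal.}, 9, 2008.

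\end{thebibliography}
\end{document}
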